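# Iterative Thresholding Near the Critical Step-size: Exact Conditions for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** We study iterative thresholding in $\ell^2$ for the sum of a functional with $L$-Lipschitz derivative and a separable non-convex penalty from the class of Bredies, Lorenz and Reiterer. Step-sizes $s_n\to1/L$ enforce stronger optimality conditions in the limit, but the usual sufficient decrease estimate degenerates. We determine how fast $1/L$ may be approached. We assume the Kurdyka–Łojasiewicz property on coordinate subspaces and a condition on the smooth part which holds, for instance, if it is convex or has a compact derivative. For step-sizes in $]0,1/L]$ that are bounded away from zero, the iterates then have finite length if $\liminf n(1/s_n-L)>0$. For every other such step-size sequence, and every penalty in the class that is $C^2$ away from zero, they diverge on a two-dimensional problem satisfying all assumptions. We also give exact conditions for each Łojasiewicz exponent in $[1/2,1[$ and for step-sizes without a lower bound. For linear Tikhonov regularization with an $\ell^p$ penalty, we obtain strong convergence for every $0<p<1$, every bounded operator and, with a tie-breaking rule, all step-sizes in $]0,1/L]$.

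**Keywords** Non-convex optimization · iterative thresholding · critical step-size · Kurdyka–Łojasiewicz inequality

**Mathematics Subject Classification** 49M05 · 65K10 · 90C26

## 1 Introduction

This article is concerned with the convergence of the iteration

$$u^{n+1}\in\operatorname*{argmin}_{v\in\ell^2}\ \frac{\|v-u^n+s_nS'(u^n)\|^2}{2}+s_n\alpha R(v)\tag{1}$$

for a functional $T=S+\alpha R$. Here $S'$ is Lipschitz continuous with constant $L$, and $R(u)=\sum_k\phi(|u_k|)$ is a non-convex penalty such as $\|u\|_p^p$ with $0<p<1$.

Bredies, Lorenz and Reiterer [1] observed that the step-size affects the quality of the limit. The fixed points of (1) for the *critical constant* $s=L^{-1}$, which they call *quasi-global minimizers*, include all global minimizers and exclude stationary points at which smaller steps can get stuck. They therefore proposed the rule

$$s_n=\frac{n+1}{L(n+1)+1}.\tag{2}$$

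For general $S$, they showed that one accumulation point is a quasi-global minimizer, provided that the Lipschitz constant is sharp in only finitely many dimensions [1, Theorem 4.2]. Their main result [1, Theorem 5.1] gives convergence of the whole sequence for $S(u)=\frac12\|Ku-f\|^2$ and $R(u)=\|u\|_p^p$. It requires that $p$ is rational, that $K$ is injective on finitely supported sequences, that the eigenspace of $K^*K$ for $\|K\|^2$ is finite-dimensional, and that the eigenvalues do not accumulate there.

Below the critical constant, much more is known. The Kurdyka–Łojasiewicz (KŁ) inequality gives convergence for general non-convex $R$ if $\sup s_n<L^{-1}$ [2, 3]. Zeng, Lin and Xu [4] treat the penalties of [1] in finite dimensions with a constant step below $L^{-1}$, and they need the KŁ inequality only on the final support. Their result covers all real $p\in\,]0,1[$; see also the recent work [5]. Linear rates near local minimizers, also in infinite dimensions, are proved in [6]. The constant $L$ can be replaced by a one-sided curvature bound [7] or avoided by backtracking [8]. These results rest on an estimate $T(u^n)-T(u^{n+1})\ge a\|u^{n+1}-u^n\|^2$ with a fixed $a>0$. For non-convex $R$, the available constant is $\frac12(s_n^{-1}-L)$, so they do not cover (2).

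We determine exactly how fast this constant may tend to zero. For $0<s_n\le L^{-1}$, put

$$\delta_n:=\frac1{s_n}-L,\qquad t_n:=\sum_{i<n}s_i,$$

and consider the following conditions.

| Property of $T$ on coordinate subspaces | Condition on the step-sizes |
|---|---|
| KŁ inequality | $(\mathrm C_1)$: $\ \liminf t_n\delta_n>0$ |
| Łojasiewicz exponent $\theta\in\,]\frac12,1[$ | $(\mathrm C_\theta)$: $\ t_n^{1/(2\theta-1)}\delta_n\to\infty$ |
| Łojasiewicz exponent $\frac12$ | $(\mathrm C_{1/2})$: $\ e^{at_n}\delta_n\to\infty$ for every $a>0$ |

In each row, the condition implies that the iterates have finite length (Theorem 4.1). This needs an assumption on $S$ that is weaker than the one in [1] and holds for all convex $S$ and all finite-dimensional problems. Conversely, if $\phi$ is $C^2$ on $]0,\infty[$, then *every* step-size sequence that violates the condition leads to divergence on some problem of the class (Theorem 4.2). The rule (2) has $\delta_n=1/(n+1)$. It therefore works for the whole KŁ class, and no rule with $\liminf n\delta_n=0$ does. For linear problems, we remove all four hypotheses of [1, Theorem 5.1] and, with the tie-breaking rule of [1], allow arbitrary step-sizes in $]0,L^{-1}]$ (Theorem 5.1).

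The threshold comes from a comparison of energies. A change of the support at step $n$ lowers $T$ by at least a multiple of $\delta_n$. On the other hand, the KŁ inequality leaves only $o(1/t_n)$ of descent for all later steps, however small $\delta_n$ is. The latter fact rests on a gradient estimate known from the difference-of-convex algorithm [9, 10]. We also use the length argument of [11], the rate recursions of [3, 12] and the uniformization of [13]. Reducing a thresholding iteration to finitely many coordinates is an idea used in [1] and, for convex penalties, in [14].

Section 2 fixes the setting and derives the descent estimates. Section 3 confines the iterates to finitely many coordinates. Section 4 proves that the conditions above are sufficient and necessary. Section 5 treats linear problems with $\ell^p$ penalties, and Section 6 discusses what remains open. The construction of the divergent examples is in the Appendix.

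## 2 The Thresholding Iteration

The following assumption is in force throughout.

**Assumption 2.1 (General setup)** Let $\alpha,L>0$.

(a) The functional $S:\ell^2\to[0,\infty[$ is differentiable and $\|S'(u)-S'(v)\|\le L\|u-v\|$ for all $u,v$.

(b) The function $\phi:[0,\infty[\,\to[0,\infty[$ is continuous, non-decreasing and unbounded, with $\phi(0)=0$. It is differentiable on $]0,\infty[$, and $\phi'$ is strictly convex with $\phi'(x)\to\infty$ as $x\to0$ and $\phi'(x)/x\to0$ as $x\to\infty$. The function $x\phi''(x)$ is locally integrable on $[0,\infty[$.

We write $\phi''$ for the right derivative of $\phi'$. It is strictly increasing, and it is negative because $\phi'(x)/x\to0$. Hence $\phi'$ is strictly decreasing and positive, and $\phi$ is concave. In particular, $\phi(x)\ge\phi(b)x^2/b^2$ on $[0,b]$, so (b) is equivalent to [1, Assumption 3.1]. Concavity also makes $\phi$ subadditive, which gives $\phi(\|u\|)\le R(u)$.

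Replacing $S,\alpha\phi,s_n$ by $S/L,\alpha\phi/L,Ls_n$ changes neither the iterates nor the conditions $(\mathrm C_\theta)$. **Except in the statements of assumptions and theorems, we therefore take $L=\alpha=1$.**

Let $\operatorname{prox}_{s\phi}(v)$ be the set of minimizers of $y\mapsto\frac12(y-v)^2+s\phi(|y|)$ on $\mathbb R$. We use the following result from [1, Lemmas 3.2 and 3.3, Remark 3.1].

**Lemma 2.1 (The thresholding function)** *For $s,y>0$, let*

$$\rho_s(y):=y+s\phi'(y),\qquad\psi(y):=\frac{2(\phi(y)-y\phi'(y))}{y^2}.$$

*Then $\psi$ is a strictly decreasing bijection of $]0,\infty[$. With $\lambda_s:=\psi^{-1}(1/s)$ and $\tau_s:=\rho_s(\lambda_s)$, the function $\rho_s$ is an increasing bijection from $[\lambda_s,\infty[$ onto $[\tau_s,\infty[$, and*

$$\operatorname{prox}_{s\phi}(v)=\begin{cases}\{0\},&|v|<\tau_s,\\ \{0,\operatorname{sign}(v)\lambda_s\},&|v|=\tau_s,\\ \{\operatorname{sign}(v)\rho_s^{-1}(|v|)\},&|v|>\tau_s.\end{cases}$$

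Both $\lambda_s$ and $\tau_s$ are continuous in $s$, and $\lambda_s$ is increasing. Put $\lambda:=\lambda_1$ and $\tau:=\tau_1$. Comparing the values of the scalar objective at $0$ and at $y$ shows that

$$\tau_s=\min_{y>0}\Big(\frac y2+s\frac{\phi(y)}y\Big),\tag{3}$$

with the minimum attained at $\lambda_s$. Consequently,

$$s\tau\le\tau_s\le s\tau+(1-s)\frac\lambda2\le\tau\qquad\text{for }0<s\le1,\tag{4}$$

and the first inequality is strict for $s<1$.

We start (1) at a point with $R(u^0)<\infty$. In coordinates, it reads

$$u_k^{n+1}\in\operatorname{prox}_{s_n\phi}(v^n_k),\qquad v^n:=u^n-s_nS'(u^n).$$

Unless stated otherwise, $0<s_n\le1$ and ties are resolved arbitrarily. Every $u^n$ with $n\ge1$ has finite support. We set

$$d^n:=u^{n+1}-u^n,\qquad\Delta_n:=T(u^n)-T(u^{n+1}).$$

By Lemma 2.1,

$$\frac{d_k^n}{s_n}+S'(u^n)_k+\operatorname{sign}(u_k^{n+1})\phi'(|u_k^{n+1}|)=0\qquad\text{if }u_k^{n+1}\ne0.\tag{5}$$

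For finitely supported $u$, let $g(u)$ be the gradient of $T$ along the support of $u$. Thus $g(u)_k=S'(u)_k+\operatorname{sign}(u_k)\phi'(|u_k|)$ if $u_k\neq0$, and $g(u)_k=0$ otherwise.

**Proposition 2.1 (Two descent estimates)** *Let $h_n(u):=\frac{\|u\|^2}{2s_n}-S(u)$. Then $\Delta_n=D_n+\sum_k\gamma_{n,k}$, where*

$$D_n:=h_n(u^{n+1})-h_n(u^n)-\langle h_n'(u^n),d^n\rangle,$$

$$\gamma_{n,k}:=\frac{(u_k^n-v_k^n)^2-(u_k^{n+1}-v_k^n)^2}{2s_n}+\phi(|u^n_k|)-\phi(|u_k^{n+1}|)\ge0.$$

*Moreover,*

$$D_n\ge\frac{\delta_n}2\|d^n\|^2\tag{6}$$

*and*

$$D_n\ge\frac{s_n}4\|h_n'(u^{n+1})-h_n'(u^n)\|^2\ge\frac{s_n}4\|g(u^{n+1})\|^2.\tag{7}$$

*Proof* The identity follows by expanding the squares, and $\gamma_{n,k}\ge0$ expresses the minimality of $u_k^{n+1}$. The bound $S(u+d)-S(u)-\langle S'(u),d\rangle\le\frac12\|d\|^2$ gives (6).

A convex function $h$ with $\Lambda$-Lipschitz derivative satisfies

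$$h(v)-h(u)-\langle h'(u),v-u\rangle\ge\frac{\|h'(v)-h'(u)\|^2}{2\Lambda},$$

see [15, Theorem 18.15]. This applies to $h_n$ with $\Lambda=2/s_n$ and gives the first inequality in (7). By (5), the vectors $g(u^{n+1})$ and $h_n'(u^n)-h_n'(u^{n+1})$ agree on the support of $u^{n+1}$, which gives the second. □

Unlike (6), the estimate (7) does not degenerate at the critical constant. Proposition 2.1 also shows that $T(u^n)$ decreases to a limit $T_\infty$, so $(u^n)$ is bounded. We write $r_n:=T(u^n)-T_\infty$.

**Definition 2.1 (Quasi-global minimizers [1])** A point $u$ is a *quasi-global minimizer* if its support is finite, $g(u)=0$, $|u_k|\ge\lambda$ on the support, and $|S'(u)_k|\le\tau$ off the support.

By Lemma 2.1, these are the fixed points of the set-valued map (1) at the critical constant.

## 3 Reduction to Finitely Many Coordinates

Fix $M>0$ such that $\|u^n\|\le M$ and $\|S'(u^n)\|\le M$ for all $n$. Then fix $\varepsilon>0$ with

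$$2\varepsilon<\lambda_{1/2},\qquad\phi'(2\varepsilon)\ge M+1.$$

Since the step-sizes have no lower bound, we first control the small entries of the iterates.

**Lemma 3.1 (Small entries)**

*(a) If $u_k^{n+1}\neq0$ and $\operatorname{sign}u_k^n\ne\operatorname{sign}u_k^{n+1}$, then $s_n\ge2\varepsilon/M$.*

*(b) If $(t_n)$ is bounded, then $\operatorname{sign}u^n$ is eventually constant and $\sum_n\|d^n\|<\infty$.*

*(c) If $t_n\to\infty$, there is an $N$ such that, for $n\ge N$, all non-zero entries of $u^n$ have modulus greater than $\varepsilon$.*

*Proof* Suppose that $0<|u_k^{n+1}|\le2\varepsilon$, and let $\sigma$ be the sign of this entry. Then $s_n<\frac12$, so $\delta_n\ge1/(2s_n)$. Also, (5) gives $\sigma u_k^n\ge|u_k^{n+1}|+s_n$. Thus $u_k^n$ has sign $\sigma$, and with (6) we obtain

$$s_n\le|d_k^n|=|u_k^n|-|u_k^{n+1}|\le\frac{|d_k^n|^2}{s_n}\le4\Delta_n.\tag{8}$$

(a) By this observation, $|u_k^{n+1}|>2\varepsilon$. With $\sigma=\operatorname{sign}u_k^{n+1}$, we have $\sigma u_k^n\le0$, and hence $|u_k^{n+1}|\le\sigma v_k^n\le s_nM$.

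(b) Here $s_n\to0$. By (a), from some index on, an entry can only keep its sign or vanish for good. The supports are finite, so the signs become constant. Moreover, $|u_k^{n+1}|\le|u_k^n|+s_nM$, and a non-negative sequence with summable upward increments has bounded variation.

(c) Choose $m$ with $4r_m<\varepsilon$, and then $N$ with $t_N-t_m\ge\varepsilon$. Suppose that $0<|u_k^n|\le\varepsilon$ for some $n\ge N$. Let $i\ge m$ be minimal such that $0<|u_k^l|\le2\varepsilon$ for all $i<l\le n$. Summing (8) gives

$$t_n-t_i\le|u_k^i|-|u_k^n|\le4r_m<\varepsilon.$$

Hence $0<|u_k^i|<2\varepsilon$, and minimality forces $i=m$. This contradicts the choice of $N$. □

To keep the support from moving to infinity, we use the following assumption.

**Assumption 3.1 (Behavior in infinite dimensions)** At least one of the following holds.

(a) Weak convergence $w^j\rightharpoonup w$ implies $\limsup_j\langle S'(w^j),w^j-w\rangle\ge0$.

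(b) There are an orthogonal projection $P$ of finite rank and $0\le L_*<L$ such that, with $Q=\mathrm{id}-P$,

$$\|S'(u)-S'(v)\|^2\le L^2\|P(u-v)\|^2+L_*^2\|Q(u-v)\|^2\quad\text{for all }u,v.$$

Alternative (b) is the hypothesis of [1, Theorem 4.2]. Alternative (a) is the quasimonotonicity condition from the theory of monotone operators. It holds if $S$ is convex, if $S'$ maps bounded sets to relatively compact sets, and for sums of such functionals. In particular, it covers $\frac12\|Ku-f\|^2$ for every bounded $K$, and every $S$ that depends on finitely many coordinates.

**Theorem 3.1 (Finite total support and accumulation points)** *Let Assumptions 2.1 and 3.1 hold and let $0<s_n\le L^{-1}$. Then the supports of all $u^n$, $n\ge1$, lie in one finite set. If $s_{n_j}\to L^{-1}$ and $u^{n_j+1}\to u$ along a subsequence, then $u$ is a quasi-global minimizer. In particular, if $s_n\to L^{-1}$, then every accumulation point is a quasi-global minimizer.*

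*Proof* By Lemma 3.1(b), we may assume that $t_n\to\infty$. Suppose that the union of the supports is infinite. Then there are $n_j,k_j\to\infty$ with $u_{k_j}^{n_j}=0\ne u_{k_j}^{n_j+1}$. Put $w^j:=u^{n_j+1}$. For large $j$, Lemma 3.1 gives $|w^j_{k_j}|>\varepsilon$ and $s_{n_j}\ge2\varepsilon/M$. Hence $g(w^j)\to0$ by (7).

Under alternative (a), pass to a subsequence with $w^j\rightharpoonup w$. The non-zero entries of $w$ have modulus at least $\varepsilon$, so its support $I$ is finite. Let $z^j$ be the part of $w^j$ outside $I$. Then $w^j-w-z^j\to0$ in norm. For large $j$, we have $k_j\notin I$ and

$$\langle S'(w^j),z^j\rangle=\langle g(w^j),z^j\rangle-\sum_{k\in\operatorname{supp}z^j}|w_k^j|\phi'(|w_k^j|)\le o(1)-\varepsilon\phi'(M).$$

This contradicts (a).

Under alternative (b), we argue as in [1, Lemma 4.1]. Integration gives

$$S(u+d)-S(u)-\langle S'(u),d\rangle\le\frac{\|d\|}2\big(\|d\|^2-(1-L_*^2)\|Qd\|^2\big)^{1/2}\le\frac{\|d\|^2}2-\frac{1-L_*^2}4\|Qd\|^2.$$

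Thus $D_n\ge\frac14(1-L_*^2)\|Qd^n\|^2$, and $Qd^n\to0$. With the unit vectors $e_k$, we obtain the contradiction

$$\varepsilon<|d_{k_j}^{n_j}|\le\|Qd^{n_j}\|+2M\|Pe_{k_j}\|\to0.$$

For the second assertion, let $n$ run through the given subsequence. The non-zero entries of $u^{n+1}$ have modulus at least $\lambda_{s_n}\to\lambda$. Hence those of $u$ have modulus at least $\lambda$, and $\operatorname{sign}u^{n+1}=\operatorname{sign}u$ eventually. Now (7) gives $g(u)=0$. If $u_k^{n+1}=0$, then $|h_n'(u^n)_k|=|v_k^n|/s_n\le\tau_{s_n}/s_n$. Again by (7),

$$|S'(u^{n+1})_k|=|h_n'(u^{n+1})_k|\le\frac{\tau_{s_n}}{s_n}+2\sqrt{\frac{\Delta_n}{s_n}}\to\tau.\qquad\square$$

If $t_n\to\infty$, the iterates with $n\ge N$ therefore lie in a compact set

$$\mathcal C:=\{u:\ \operatorname{supp}u\subset J,\ \ \varepsilon\le|u_k|\le M\text{ for }k\in\operatorname{supp}u\},$$

where $J$ is finite. The functional $T$ is continuous on $\mathcal C$, and two points of $\mathcal C$ at distance less than $\varepsilon$ have the same signs.

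## 4 Exact Conditions on the Step-sizes

As in [4], we require the KŁ inequality only along supports.

**Definition 4.1 (Restricted KŁ property)** We write $T\in\mathrm{KL}_1$ if the following holds for each finitely supported $\bar u$. There are $\varrho>0$ and a continuous concave function $\chi:[0,\varrho[\,\to[0,\infty[$ with $\chi(0)=0$, which is $C^1$ with $\chi'>0$ on $]0,\varrho[$, such that

$$\chi'\big(T(u)-T(\bar u)\big)\,\|g(u)\|\ge1$$

whenever $\operatorname{supp}u=\operatorname{supp}\bar u$, $\|u-\bar u\|<\varrho$ and $0<T(u)-T(\bar u)<\varrho$. For $\frac12\le\theta<1$, we write $T\in\mathrm{KL}_\theta$ if $\chi(r)$ can always be chosen as a multiple of $r^{1-\theta}$.

Only points with $g(\bar u)=0$ need to be checked. Suppose that $\phi$ is real-analytic on $]0,\infty[$ and $S$ is real-analytic on finite-dimensional coordinate subspaces. Then the gradient inequality of Łojasiewicz [16] gives the property at each $\bar u$, with an exponent $\theta<1$ that may depend on $\bar u$. We also have $T\in\mathrm{KL}_1$ if the restrictions of $T$ to these subspaces are definable in an o-minimal structure [2, 17].

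### 4.1 Step-sizes Approaching the Critical Constant Slowly

In the next three statements, we suppose that Assumption 3.1 holds and that $t_n\to\infty$. We first show that sufficient decrease can only fail at a change of signs.

**Lemma 4.1 (Descent at constant signs)** *There is a $c>0$ such that*

$$\Delta_n\ge c\|d^n\|^2\qquad\text{and}\qquad\Delta_n\ge c\|d^n\|\,\|g(u^n)\|$$

*for all $n\ge N$ with $\operatorname{sign}u^{n+1}=\operatorname{sign}u^n$.*

*Proof* We claim that $\Delta_n\ge c_1\|d^n\|^2/s_n$ for some $c_1>0$. For $s_n\le\frac12$, this follows from (6).

Let $s=s_n\in[\frac12,1]$ and $k\in\operatorname{supp}u^n$. Put $x=|u_k^n|\ge\varepsilon$ and $y=|u_k^{n+1}|\ge\lambda_s$. By (5) and Taylor's formula,

$$\gamma_{n,k}=\frac{(x-y)^2}{2s}+\phi(x)-\phi(y)-\phi'(y)(x-y)=\frac{(x-y)^2}2\Big(\frac1s-q(x,y)\Big),$$

where

$$q(x,y):=-2\int_0^1(1-t)\,\phi''\big((1-t)y+tx\big)\,dt.$$

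The function $q$ is strictly decreasing in each variable. Taylor's formula also shows that it is continuous where $x\ne y$ and that $q(0+,y)=\psi(y)$. Therefore

$$q(x,y)\le q(\varepsilon,\lambda_s)<\psi(\lambda_s)=\frac1s.$$

Since $\lambda_s>\varepsilon$, the difference $1/s-q(\varepsilon,\lambda_s)$ is continuous on $[\frac12,1]$ and has a positive minimum there. Summing over $k$ proves the claim.

The function $\phi'$ is Lipschitz on $[\varepsilon,\infty[$ with constant $|\phi''(\varepsilon)|$. Hence (5) gives $\|g(u^n)\|\le(1+|\phi''(\varepsilon)|)\|d^n\|/s_n$, and both assertions follow. □

The next lemma requires neither constant signs nor $\delta_n>0$.

**Lemma 4.2 (Decay of the functional values)** *Let $T\in\mathrm{KL}_\theta$ with $\frac12\le\theta\le1$. There is a single $\chi$ as in Definition 4.1 such that*

$$\chi'(r_n)\|g(u^n)\|\ge1\qquad\text{for all large }n\text{ with }r_n>0.\tag{9}$$

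*Furthermore,*

$$r_n=\begin{cases}o(1/t_n),&\theta=1,\\ O\big(t_n^{-1/(2\theta-1)}\big),&\frac12<\theta<1,\\ O(e^{-bt_n})\text{ for some }b>0,&\theta=\frac12.\end{cases}$$

*Proof* We may assume that all $r_n$ are positive. The set $\{u\in\mathcal C:T(u)=T_\infty\}$ is compact and contains all accumulation points of $(u^n)$. Cover it by finitely many balls from Definition 4.1, with centers in this set and radii less than $\varepsilon$. For large $n$, the point $u^n$ lies in one of these balls and has the same support as its center. The sum $\chi$ of the corresponding functions thus satisfies (9).

By (7) and (9), we have $r_n\ge r_{n+1}+\frac14s_n\chi'(r_{n+1})^{-2}$ for large $n$. With $\nu:=2\theta-1$, this gives

$$r_n\ge r_{n+1}\big(1+as_nr_{n+1}^\nu\big)\qquad\text{for all large }n.\tag{10}$$

For $\theta<1$, this holds with some $a>0$. For $\theta=1$, it holds with *every* $a>0$, because $\chi'(r)\le\chi(r)/r$ and $\chi(r)\to0$ as $r\to0$.

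If $\nu=0$, the assertion follows from $1+as_n\ge(1+a)^{s_n}$. If $\nu>0$, then $as_nr_{n+1}^\nu\le1$ eventually. Since $(1+x)^{-\nu}\le1-\nu x/4$ on $[0,1]$, inequality (10) yields

$$r_{n+1}^{-\nu}-r_n^{-\nu}\ge\frac{\nu a}4s_n.$$

Summation gives $\limsup t_nr_n^\nu\le4/(\nu a)$. For $\theta=1$, we finally let $a\to\infty$. □

**Proposition 4.1 (Constant signs imply finite length)** *Let $T\in\mathrm{KL}_\theta$ and suppose that $\operatorname{sign}u^n$ is eventually constant. Then $\sum_{i\ge n}\|d^i\|\le\chi(r_n)/c$ for all large $n$.*

*Proof* Let $i$ be large. If $r_i=0$, then $d^i=0$ by Lemma 4.1. Otherwise, concavity, Lemma 4.1 and (9) give

$$\chi(r_i)-\chi(r_{i+1})\ge\chi'(r_i)\Delta_i\ge c\|d^i\|.$$

It remains to sum over $i\ge n$. □

**Theorem 4.1 (Strong convergence of the whole sequence)** *Let Assumptions 2.1 and 3.1 hold, and let $T\in\mathrm{KL}_\theta$ with $\frac12\le\theta\le1$. Suppose that the step-sizes $0<s_n\le L^{-1}$ satisfy $(\mathrm C_\theta)$. Then every sequence generated by (1) has the following properties.*

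*(a) The signs are eventually constant, $\sum_n\|u^{n+1}-u^n\|<\infty$, and $u^n$ converges in norm to some $u^*$.*

*(b) If $\limsup s_n=L^{-1}$, then $u^*$ is a quasi-global minimizer.*

*(c) If $\frac12<\theta<1$, then $\|u^n-u^*\|=O\big(t_n^{-(1-\theta)/(2\theta-1)}\big)$. If $\theta=\frac12$, then $\|u^n-u^*\|=O(e^{-bt_n})$ for some $b>0$.*

*Proof* If $(t_n)$ is bounded, then (a) is Lemma 3.1(b), and (b) and (c) are trivial. Let $t_n\to\infty$. Condition $(\mathrm C_\theta)$ and Lemma 4.2 show that $\delta_n>0$ eventually and that $r_n/\delta_n\to0$. By (6),

$$\|d^n\|^2\le\frac{2r_n}{\delta_n}\to0.$$

A change of signs within $\mathcal C$ requires $\|d^n\|\ge\varepsilon$, so only finitely many occur. Proposition 4.1 and Lemma 4.2 now give (a) and (c), and Theorem 3.1 gives (b). □

*Remark 4.1* Assumption 3.1 enters only through the finiteness of $J$. By Lemma 3.1, it can be replaced by relative compactness of $(u^n)$, which is necessary for convergence in any case.

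### 4.2 Step-sizes Approaching the Critical Constant Too Fast

Our examples use two coordinates. The second one moves slowly down a convex profile $F$. On its way, it passes small perturbations that switch the first coordinate on and off. The next proposition, which is proved in the Appendix, says when the remaining descent suffices for these switches.

**Proposition 4.2 (Oscillating supports)** *Let $\phi$ be $C^2$ on $]0,\infty[$. There is a $c_0>0$, depending only on $\phi$, with the following property.*

*Let $F\in C^2([-1,1])$ be even, with $F(0)=0$, $0\le F''\le\frac14$, and $F'>0$ on $]0,1]$. Let $t_n\to\infty$, and define*

$$\xi_0:=1,\qquad\xi_{n+1}:=\xi_n-2s_nF'(\xi_n).$$

*Suppose that*

$$\delta_n\le c_0F(\xi_n/2)\qquad\text{for infinitely many }n.\tag{11}$$

*Then there are a strongly convex function $S\ge0$ of $(u_1,u_2)$ with $1$-Lipschitz derivative and a finitely supported $u^0$ such that:*

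*(a) $T$ satisfies Definition 4.1 with multiples of $\chi(r)=F^{-1}(r/4)$, where $F$ is inverted on $[0,1]$;*

*(b) every sequence generated from $u^0$ has $u_1^n=0$ infinitely often and $u_1^n\ge\lambda_{1/2}$ infinitely often.*

**Theorem 4.2 (Necessity of the step-size conditions)** *Let $\alpha,L>0$, and let $\phi$ satisfy Assumption 2.1(b) and be $C^2$ on $]0,\infty[$. Let $\frac12\le\theta\le1$, and let $(s_n)$ be any sequence in $]0,L^{-1}]$ that violates $(\mathrm C_\theta)$. Then there is a convex $S$ depending on two coordinates such that Assumptions 2.1 and 3.1 hold and $T\in\mathrm{KL}_\theta$, and there is an initial point from which no sequence generated by (1) converges, even weakly.*

*Proof* In each case, the failure of $(\mathrm C_\theta)$ makes $\delta_n$ bounded along a subsequence, so $t_n\to\infty$. It suffices to find a profile $F$ satisfying (11), which for $\theta<1$ is a multiple of $|\eta|^{1/(1-\theta)}$.

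*The case $\theta=1$.* Choose indices $n_1<n_2<\dots$ with

$$t_{n_1}\ge2,\qquad t_{n_{i+1}}\ge2t_{n_i},\qquad t_{n_i}\delta_{n_i}\le10^{-4i},$$

and put

$$F(\eta):=\frac1{100}\sum_{i\ge1}\frac{(|\eta|-10^{-i})_+^3}{t_{n_i}}.$$

Since $\sum_{l\ge i}1/t_{n_l}\le2/t_{n_i}\le1$, this profile is admissible. It satisfies $F'(\eta)\le0.03\,\eta$ on $[0,1]$ and $F'(\eta)\le0.06\,\eta/t_{n_i}$ on $[0,10^{1-i}]$.

By the first bound, the first $\xi_n$ in $[0,10^{1-i}]$ is at least $0.94\cdot10^{1-i}$. By the second, the subsequent steps before the index $n_i$, if any, lower it by at most $0.12\cdot10^{1-i}$ in total. Hence $\xi_{n_i}\ge8\cdot10^{-i}$, and

$$F(\xi_{n_i}/2)\ge\frac{10^{-3i}}{4t_{n_i}}\ge\frac{10^i}4\,\delta_{n_i}.$$

This gives (11).

*The case $\frac12<\theta<1$.* Put $m:=1/(1-\theta)>2$, so that $m/(m-2)=1/(2\theta-1)$. There is an $A$ with $\delta_n\le At_n^{-m/(m-2)}$ infinitely often. Take $F(\eta)=b|\eta|^m$ with $0<bm(m-1)\le\frac14$. Then $\xi_{n+1}=\xi_n(1-2bms_n\xi_n^{m-2})$, where the last factor is at least $\frac12$. Thus

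$$\xi_{n+1}^{2-m}\le\xi_n^{2-m}+C_mbs_n$$

with $C_m$ depending only on $m$. For large $n$, it follows that $\xi_n^{2-m}\le2C_mbt_n$, and hence

$$F(\xi_n/2)\ge C_m'\,b^{-2/(m-2)}\,t_n^{-m/(m-2)}$$

with $C_m'>0$ depending only on $m$. For small $b$, we obtain (11).

*The case $\theta=\frac12$.* There are $a,A>0$ with $\delta_n\le Ae^{-at_n}$ infinitely often. Take $F(\eta)=b\eta^2$ with $0<b\le\frac18$ and $16b<a$. Then $\xi_{n+1}=(1-4bs_n)\xi_n\ge e^{-8bs_n}\xi_n$. Hence $F(\xi_n/2)\ge\frac b4e^{-16bt_n}$, and (11) follows. □

*Example 4.1* Let $\phi(x)=x^p$ and $s_n^{-1}=L+(n+1)^{-\beta}$ with $\beta>0$. Under Assumptions 2.1 and 3.1, convergence holds for all problems in $\mathrm{KL}_1$ exactly if $\beta\le1$. For $\frac12<\theta<1$, it holds for all problems in $\mathrm{KL}_\theta$ exactly if $\beta<1/(2\theta-1)$. The rule (2) is the case $\beta=1$.

## 5 Application to Linear Problems with $\ell^p$ Penalties

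Let $H$ be a Hilbert space, $K:\ell^2\to H$ bounded and linear with $\|K\|^2\le L$, and $f\in H$. We consider

$$S(u)=\tfrac12\|Ku-f\|^2,\qquad R(u)=\|u\|_p^p,\qquad0<p<1.\tag{12}$$

Here $S$ is convex, and $T\in\mathrm{KL}_1$ by analyticity. Theorem 4.1 thus already gives the conclusion of [1, Theorem 5.1] for the rule (2), with no further hypothesis on $K$ or $p$.

For these problems, the condition $(\mathrm C_1)$ can be dropped as well. At steps with $s_n=L^{-1}$, we then use the *tie-breaking rule* of [1, Remark 4.1]: if $|v_k^n|=\tau_{s_n}$, choose $u_k^{n+1}=0$ exactly if $u_k^n=0$.

**Proposition 5.1 (Finitely many sign changes)** *For (12), any step-sizes in $]0,1]$ and the tie-breaking rule, $\operatorname{sign}u^n$ is eventually constant.*

*Proof* By Lemma 3.1(b), we may assume that $t_n\to\infty$. Suppose that $\operatorname{sign}u^{n+1}\ne\operatorname{sign}u^n$ along a subsequence. There we have $\|d^n\|\ge\varepsilon$ eventually, so $s_n\to1$ by (6). By compactness of $\mathcal C$, we may assume along this subsequence that

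$$u^n\to u,\quad u^{n+1}\to u',\quad\operatorname{sign}u^n=\operatorname{sign}u,\quad\operatorname{sign}u^{n+1}=\operatorname{sign}u'.$$

Put $z:=u'-u\ne0$ and $V(w):=w-S'(w)=(\mathrm{id}-K^*K)w+K^*f$. From $D_n\to0$ we get $\langle(\mathrm{id}-K^*K)z,z\rangle=0$. The operator $\mathrm{id}-K^*K$ is positive semidefinite, so it annihilates $z$. Therefore

$$\langle V(u^n)-V(u),z\rangle=0\qquad\text{for all }n.\tag{13}$$

Passing to the limit in the iteration gives $u_k'\in\operatorname{prox}_\phi(V(u)_k)$. Since $\gamma_{n,k}\to0$, the entry $u_k$ belongs to the same set. For each $k$ with $z_k\neq0$, there is thus a sign $\sigma$ with $V(u)_k=\sigma\tau$ and $\{u_k,u'_k\}=\{0,\sigma\lambda\}$.

Take a large $n$ in the subsequence and write $s=s_n$, so that $v^n=(1-s)u^n+sV(u^n)$. If $u_k=0$, then $z_k=\sigma\lambda$ and, by (4),

$$s\sigma V(u^n)_k\ge\tau_s\ge s\tau.$$

The second inequality is strict for $s<1$, and the first is strict for $s=1$ by the tie-breaking rule. Hence $\sigma V(u^n)_k>\tau$.

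If $u'_k=0$, then $z_k=-\sigma\lambda$ and

$$(1-s)|u_k^n|+s\sigma V(u^n)_k\le\tau_s\le s\tau+(1-s)\frac\lambda2.$$

As $|u_k^n|>\lambda/2$, this gives $\sigma V(u^n)_k<\tau$ for $s<1$. For $s=1$, the same follows from the tie-breaking rule.

In both cases $z_k(V(u^n)_k-V(u)_k)>0$. Summing over the finite support of $z$ contradicts (13). □

**Theorem 5.1 (Strong convergence for all operators and exponents)** *Let $0<p<1$ and $\alpha,L>0$, let $(s_n)$ be any sequence of positive numbers, and use the tie-breaking rule.*

*(a) Suppose that $s_n\le L^{-1}$ for all large $n$. Then, for every $K$ with $\|K\|^2\le L$, every $f$ and every $u^0\in\ell^p$, the iterates for (12) have finite length and eventually constant signs. Their limit $u^*$ satisfies $\|u^n-u^*\|=O(t_n^{-\kappa})$ for some $\kappa>0$, which may depend on the sequence. If $\limsup s_n=L^{-1}$, then $u^*$ is a quasi-global minimizer.*

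*(b) If $s_n>L^{-1}$ infinitely often, there are a rank-one operator $K$ with $\|K\|^2=L$ and data $f$ for which the iterates diverge from every initial point.*

*Proof* (a) After restarting the iteration, we may assume that $s_n\le1$ for all $n$. By Lemma 3.1(b), we may also assume that $t_n\to\infty$. Propositions 5.1 and 4.1 give constant signs and finite length, and Theorem 3.1 identifies the limit. The proof of Lemma 4.2 uses only finitely many Łojasiewicz inequalities. Its conclusion therefore holds with the largest of their exponents, which is less than one. Together with Proposition 4.1, this gives the rate.

(b) Take $S(u)=\frac12(u_1-\tau)^2$ and write $x_n=u^n_1$, so that $v_1^n=(1-s_n)x_n+s_n\tau$. Let $I:=\{n:s_n>1\}$. For $s>1$, formula (3) gives

$$s\tau-(s-1)\frac{\lambda_s}2\le\tau_s<s\tau.\tag{14}$$

Suppose that $x_n\to x^*$.

If $x^*=0$, then $x_{n+1}=0$ for all large $n\in I$, since otherwise $|x_{n+1}|\ge\lambda$. By (4) and the tie-breaking rule, the value zero persists until the next index $m\in I$. There, (14) gives $x_{m+1}\ne0$, a contradiction.

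If $x^*\ne0$, passing to the limit in (5) along $I$ gives $x^*+\operatorname{sign}(x^*)\phi'(|x^*|)=\tau$. Thus $x^*>0$ and $\rho_1(x^*)=\tau$. Since $x_{n+1}\ge\lambda_{s_n}>\lambda$ for large $n\in I$, we get $x^*=\lambda$ and $s_n\to1$ along $I$. For large $n\in I$, we therefore have $x_n>\lambda_{s_n}/2$, and (14) yields $0<v_1^n<\tau_{s_n}$. Hence $x_{n+1}=0$, again a contradiction. □

## 6 Concluding Remarks

Under Assumptions 2.1 and 3.1 and the restricted KŁ property, the rule (2) makes the whole sequence converge to a quasi-global minimizer, also for non-linear and non-convex $S$. For $C^2$ penalties, its order of approach to the critical constant cannot be improved in this class. For linear problems with $\ell^p$ penalties, neither rationality of $p$ nor any injectivity or spectral condition is needed. The proofs do not use discreteness of the quasi-global minimizers, and they do not show that the limit is a global minimizer.

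Two questions are left open here. The examples of Theorem 4.2 contain infinitely many perturbations, so they do not determine the exact condition for semi-algebraic $S$. We also do not know whether Assumption 3.1 can be omitted from Theorem 4.1.

## A Appendix: Proof of Proposition 4.2

### A.1 Construction of the Functional

Since $\phi'>0$ and $\phi''$ is negative and increasing, we have $\phi''(y)\to0$ as $y\to\infty$. Choose $y_*>\lambda+1$ with $\phi''\ge-\frac14$ on $[y_*-1,\infty[$, and put $\mu:=-\phi''(y_*+1)\in\,]0,\frac14]$. We write $(x,y)=(u_1,u_2)$ and $\eta=y-y_*$, and we fix the following functions.

- $S_1\in C^2(\mathbb R)$ equals $\frac12(x-\tau)^2$ for $|x|\le2\tau$. It satisfies $\frac12\le S_1''\le1$, with $S_1''=\frac12$ for $|x|\ge3\tau$.
- $S_2(y):=F(\eta)-\phi(y)$ for $|\eta|\le1$. It is continued to $\mathbb R$ by its second-order Taylor polynomials at the endpoints, so $\mu\le S_2''\le\frac12$.
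- $\omega\in C_c^\infty(\mathbb R)$ equals $e^x$ for $|x|\le3\tau$.
- $\zeta:\mathbb R\to[0,1]$ is smooth, vanishes on $]-\infty,1]$ and equals $1$ on $[2,\infty[$.

The numbers $\xi_n$ are positive because $F'(\eta)\le\eta/4$ for $\eta\ge0$. They decrease to zero because $t_n\to\infty$. Put $a_0:=1$. By (11), we can successively choose $n_1<n_2<\dots$ such that $a_j:=\xi_{n_j}/2$ satisfies

$$a_j\le\frac{a_{j-1}}4,\qquad t_{n_j}F'(a_{j-1}/2)\ge2,\qquad\delta_{n_j}\le c_0F(a_j).\tag{15}$$

The function $\beta_j(\eta):=\zeta(\eta/a_j)\big(1-\zeta(2\eta/a_{j-1})\big)$ vanishes outside $]a_j,a_{j-1}[$ and equals $1$ on $[2a_j,a_{j-1}/2]$. There is a $B\ge1$, depending only on $\omega$ and $\zeta$, with

$$|\omega|,|\omega'|,|\omega''|\le B,\qquad|\beta_j'|\le B/a_j,\qquad|(\beta_j^2)''|\le B/a_j^2.$$

We set

$$\kappa:=\frac{\min(\mu,\tau)}{4B^3},\qquad c_0:=\frac{\kappa}{4\tau e^{2\tau}}.$$

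These constants do not depend on $F$ or on the step-sizes. With $A_j:=\kappa F(a_j)$, define

$$E(x,y):=\sum_{j\ge1}A_j\,\beta_j(\eta)^2\,\omega\big((-1)^jx\big),\qquad S(x,y):=S_1(x)+S_2(y)-E(x,y)+\text{const}.$$

### A.2 Convexity and the Lipschitz Constant

The function $E$ vanishes unless $0<\eta<1$. For $a_j\le\eta\le a_{j-1}$, only the $j$-th term is present, and

$$F(a_j)\le\min\big(F(\eta),\ a_jF'(\eta),\ a_j^2/8\big).$$

By the choice of $\kappa$, we obtain for $0<|\eta|\le1$ that

$$|E|\le F(\eta),\qquad|E_x|,|E_y|\le\tfrac12|F'(\eta)|,\qquad|E_x|\le\tau,\qquad\|E''\|\le\tfrac\mu4.\tag{16}$$

In particular, $E$ is $C^1$ on $\mathbb R^2$, its gradient vanishes on the line $\eta=0$, and it is $C^2$ off this line.

Off the line, $S''\succeq\frac\mu2\,\mathrm{id}$. For $|x|\ge3\tau$, we also have $S''\preceq(\frac12+\frac\mu4)\,\mathrm{id}\preceq\mathrm{id}$. For $|x|\le3\tau$,

$$\mathrm{id}-S''\succeq\begin{pmatrix}E_{xx}&E_{xy}\\E_{xy}&\frac14\end{pmatrix}.$$

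This matrix is positive semidefinite, because $E_{xx}=A_j\beta_j^2e^{\pm x}\ge0$ and

$$E_{xy}^2=4A_j(\beta_j')^2e^{\pm x}\,E_{xx}\le\tfrac12\kappa B^3E_{xx}\le\tfrac14E_{xx}.$$

Thus $\frac\mu2\,\mathrm{id}\preceq S''\preceq\mathrm{id}$ off one line. As $S$ is $C^1$, integration along segments and continuity show that $S$ is strongly convex on $\mathbb R^2$ with $1$-Lipschitz derivative. We choose the additive constant so that $S\ge0$.

### A.3 The Iterates

Start from $u^0=(0,y_*+1,0,\dots)$. All coordinates except the first two remain zero. We write these two as $x_n$ and $y_n=y_*+\eta_n$, and we show by induction that $x_n\in[0,2\tau]$ and $\eta_n\in\,]0,1]$.

Let $s=s_n$. By (16),

$$v_1^n=(1-s)x_n+s\big(\tau+E_x(x_n,y_n)\big)\in[0,2\tau],\tag{17}$$

and hence $x_{n+1}\in[0,2\tau]$. For the second coordinate,

$$v_2^n=\rho_s(y_n)-sb_n,\qquad b_n:=F'(\eta_n)-E_y(x_n,y_n)\in\big[\tfrac12F'(\eta_n),\tfrac32F'(\eta_n)\big].$$

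We have $\frac34\le\rho_s'\le1$ on $[y_*,\infty[$ and $sb_n\le\frac38\eta_n$. Thus $v_2^n>\rho_s(y_*)>\tau_s$, so $y_{n+1}=\rho_s^{-1}(v_2^n)\in\,]y_*,y_n[$. This completes the induction and also gives

$$\tfrac12s_nF'(\eta_n)\le\eta_n-\eta_{n+1}\le2s_nF'(\eta_n).\tag{18}$$

The map $\eta\mapsto\eta-2s_nF'(\eta)$ is increasing, so (18) implies $\eta_n\ge\xi_n$ for all $n$. In particular, $\eta_{n_j}\ge2a_j$. If we had $\eta_{n_j}>a_{j-1}/2$, then (15) and (18) would give

$$1>\eta_0-\eta_{n_j}\ge\tfrac12t_{n_j}F'(a_{j-1}/2)\ge1,$$

which is impossible. Hence $\beta_j(\eta_{n_j})=1$.

Now let $n=n_j$. We have $1-s=s\delta_n$ and, by (15), $4\tau e^{2\tau}\delta_n\le A_j$. If $j$ is even, then $E_x(x_n,y_n)\ge A_j$, and (17) and (4) yield

$$v_1^n\ge s(\tau+A_j)>s\tau(1+\delta_n)=\tau\ge\tau_s.$$

Thus $x_{n+1}\ge\lambda_s$, and $\lambda_s\ge\lambda_{1/2}$ for large $j$ because $\delta_{n_j}\to0$. If $j$ is odd, then $E_x(x_n,y_n)\le-A_je^{-2\tau}$, and

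$$0\le v_1^n\le s\big(2\tau\delta_n+\tau-A_je^{-2\tau}\big)<s\tau\le\tau_s.$$

Thus $x_{n+1}=0$. This proves (b).

### A.4 The Restricted KŁ Property

Let $\bar u$ be finitely supported with $g(\bar u)=0$. Since $\phi'>0$, only its first two coordinates $(\bar x,\bar y)$ can be non-zero. On this plane, $T=W(x)+U(y)-E(x,y)+\text{const}$, where

$$W(x):=S_1(x)+\phi(|x|),\qquad U(y):=S_2(y)+\phi(|y|).$$

We use twice that a strictly convex $C^1$ function which takes a negative value has only simple zeros.

We have $W'<0$ for $x<0$ and $W'>0$ for $x\ge\tau$. On $]0,\tau[$, the function $W'=\rho_1-\tau$ is strictly convex. It vanishes at $\lambda$, where its derivative is $1-q(\lambda,\lambda)>1-\psi(\lambda)=0$, with $q$ as in the proof of Lemma 4.1. Hence it takes negative values, and all zeros of $W'$ are simple.

Next, $U'=F'(\eta)$ for $|\eta|\le1$. For $y\ge y_*+1$, we have $U''\ge0$ and thus $U'>0$. For $y<0$, we have $U'(y)<S_2'(y_*)<0$. On $]0,y_*-1]$, the function $U'$ is strictly convex and negative at the right endpoint, so its zeros there are simple.

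By (16), $\bar y$ is $0$, $y_*$ or one of these simple zeros. In each case $E_x(\bar x,\bar y)=0$, so $\bar x$ is $0$ or a simple zero of $W'$. Let $u=(x,y)$ be close to $\bar u$ with the same support, and suppose that $r:=T(u)-T(\bar u)>0$. Below, $C$ denotes constants depending on $\bar u$.

If $\bar y\neq y_*$, then $E$ vanishes near $\bar u$. The Hessian of $T$ along the support is non-singular, and so $r\le C\|g(u)\|^2$.

If $\bar y=y_*$, then (16) gives $|F'(\eta)|\le2\|g(u)\|$ and, for $\bar x\ne0$, also $|W'(x)|\le2\|g(u)\|$. Hence $|W(x)-W(\bar x)|\le C\|g(u)\|^2$, which holds trivially for $\bar x=0$. It follows that $r\le C\|g(u)\|^2+2F(\eta)$. Therefore $r\le2C\|g(u)\|^2$ or $r\le4F(\eta)$.

Put $w:=F^{-1}(r/4)$. From $F''\le\frac14$ we get $F'(w)^2\le F(w)/2=r/8$. Thus a bound of the form $r\le C\|g(u)\|^2$ implies $F'(w)\le C\|g(u)\|$. If instead $r\le4F(\eta)$, then $w\le|\eta|$ and $F'(w)\le2\|g(u)\|$. The function $\chi(r)=F^{-1}(r/4)$ is concave with $\chi'(r)=1/(4F'(w))$, so $\chi'(r)\|g(u)\|$ is bounded below by a positive constant in all cases. This proves (a). □
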